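# Restoration maps for calm multifunctions with the Shapiro property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Yao, and Zheng proved that a closed multifunction between Banach spaces is calm at a point if it has the Shapiro property there and satisfies the strong Abadie constraint qualification (ACQ) uniformly at nearby solutions. Their conclusion bounds the distance from a perturbed solution to the solution set. Under the same assumptions, and with no loss in the modulus, we show that this bound is realized by a single continuous map into the solution set. If the solution space is a Hilbert space, the map can be chosen locally Hölder with any exponent below one. If it is finite dimensional, the map can be chosen Lipschitz, and if it is Euclidean, with Lipschitz constant arbitrarily close to one. The strong ACQ can also be relaxed to a condition which, under the Shapiro property, is necessary and sufficient. The main tool is a Lipschitz selector for compact, almost convex subsets of $\mathbb R^n$.

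**Key words.** calmness, Abadie CQ, Shapiro property, Lipschitz retraction, linear regularity

**AMS subject classifications.** 90C31, 49J52, 49J53, 54C15

## 1. Introduction

Let $M:Y\rightrightarrows X$ be a closed multifunction between Banach spaces, and let $\bar x\in M(\bar y)$. The calmness modulus $\tau(M;\bar y,\bar x)$ is the infimum of all $\tau>0$ such that, for some $\delta>0$,
$$d(x,M(\bar y))\le\tau\|y-\bar y\|\quad\forall y\in B(\bar y,\delta),\ \forall x\in M(y)\cap B(\bar x,\delta).\tag{1.1}$$
The multifunction is calm at $(\bar y,\bar x)$ when this modulus is finite.

For convex $M$, Wei, Yao, and Zheng [17] characterized calmness by the strong ACQ. Shen, Yao, and Zheng replaced convexity by the Shapiro property. With $\eta(M;\bar y,\bar x)$ denoting the modulus of the strong ACQ (see section 2), their main result reads as follows [15, Theorem 4.2 and Corollary 4.6].

**Theorem 1.1.** *If $M$ has the Shapiro property at $(\bar y,\bar x)$, then $\tau(M;\bar y,\bar x)\le 1/\eta(M;\bar y,\bar x)$. Equality holds if $X$ is finite dimensional.*

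Related primal criteria are due to Huang and Wei [8] for convex constraint systems, to Wei, Théra, and Yao [16] for composite-convex inequalities, and to Han [6] for scalar error bounds. Dual criteria for subsmooth multifunctions were given by Zheng and Ng [18]. These criteria provide an exact solution near each perturbed solution, but they do not say how the first can be made to depend on the second.

Call $r:X\to M(\bar y)$ a *restoration map with constant $\tau$* for $M$ at $(\bar y,\bar x)$ if, for some $\delta>0$,
$$\|r(x)-x\|\le\tau\|y-\bar y\|\quad\forall y\in B(\bar y,\delta),\ \forall x\in M(y)\cap B(\bar x,\delta).\tag{1.2}$$
Such a map fixes the points of $M(\bar y)$ near $\bar x$. Can (1.1) be replaced in Theorem 1.1 by (1.2), with a continuous or even Lipschitz $r$?

If $X$ is a Hilbert space and $M(\bar y)$ is prox-regular, the metric projection does the job locally (Shapiro [14]; Poliquin, Rockafellar, and Thibault [13]). Prox-regularity is a second-order condition, however. Under the assumptions of Theorem 1.1, the metric projection may have no continuous selection near $\bar x$, even in $\mathbb R^2$ (Example 2.2). Hesse and Luke [7] proved almost nonexpansive estimates for projections under first-order conditions, but these require one of the two points to lie in the set. Continuous retractions that move points by at most a multiple of their distance to the set are the basis of the $\mathcal L$-retracts of Ben-El-Mechaiekh and Kryszewski [3].

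Our main result, Theorem 4.4, answers the question. Suppose that $M$ has the Shapiro property at $(\bar y,\bar x)$ and that $\tau>1/\eta(M;\bar y,\bar x)$. Then a restoration map with constant $\tau$ can be chosen

- continuous, in every Banach space $X$;
- Hölder on bounded sets with any prescribed exponent below one, if $X$ is a Hilbert space;
- Lipschitz, if $X$ is finite dimensional;
- with Lipschitz constant arbitrarily close to one, if $X$ is Euclidean.

The theorem in fact uses a strictly weaker form of the ACQ, whose modulus determines $\tau(M;\bar y,\bar x)$ exactly in all Banach spaces. That refinement is a small adaptation of the argument in [15]. The substance of this paper is the construction of $r$.

Examples show that the Shapiro property cannot be omitted and that the Lipschitz constant one need not be attained. They also show that Lipschitz restoration can fail in every reflexive space not isomorphic to a Hilbert space. We leave open whether it is always possible in infinite-dimensional Hilbert spaces.

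Section 2 contains definitions and two examples. Section 3 derives an almost convexity property from the Shapiro property and develops its calculus. Section 4 proves the main results, and section 5 applies them to linear regularity.

## 2. Preliminaries

Open and closed balls are written $B(x,\delta)$ and $B[x,\delta]$, and $B_X:=B[0,1]$. The space $Y\times X$ carries the sum norm. For nonempty sets we put
$$\operatorname{exc}(A,A'):=\sup_{a\in A}d(a,A'),\qquad H(A,A'):=\max\{\operatorname{exc}(A,A'),\operatorname{exc}(A',A)\}.$$

Let $S\subset X$ be closed and $u\in S$. The Bouligand cone $T(S,u)$ consists of the limits of sequences $h_k$ with $u+t_kh_k\in S$ for some $t_k\downarrow0$. We also use the lower Dini derivative of the distance function,
$$d_S^-(u;h):=\liminf_{t\downarrow0}\frac{d(u+th,S)}{t}.$$
It is positively homogeneous and $1$-Lipschitz in $h$, and it vanishes on $T(S,u)$. Hence
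$$d_S^-(u;h)\le d(h,T(S,u)).\tag{2.1}$$

The set $S$ has the *Shapiro property* at $a\in S$ if for each $\varepsilon>0$ there is $\delta>0$ with
$$d(x-u,T(S,u))\le\varepsilon\|x-u\|\quad\forall x,u\in S\cap B(a,\delta).\tag{2.2}$$
A multifunction has this property at a point if its graph does.

Now let $S=M(\bar y)$ and $u\in S$. Write $h\in DM(\bar y,u)(v)$ when $(v,h)\in T(\operatorname{gph}M,(\bar y,u))$. The *strong ACQ* with modulus $\eta>0$ holds at $u$ if
$$DM(\bar y,u)(\eta B_Y)\subset T(S,u)+B_X.\tag{2.3}$$
We say that the *Dini ACQ* with modulus $\eta$ holds at $u$ if
$$\eta\, d_S^-(u;h)\le\|v\|\quad\text{whenever }h\in DM(\bar y,u)(v).\tag{2.4}$$
Let $\eta(M;\bar y,\bar x)$ and $\eta_D(M;\bar y,\bar x)$ be the suprema of those $\eta$ for which (2.3) and (2.4), respectively, hold at all $u\in S$ near $\bar x$. We use the conventions $\sup\emptyset=0$, $1/0=\infty$, and $1/\infty=0$. By homogeneity and (2.1), condition (2.3) implies (2.4). Thus
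$$\eta(M;\bar y,\bar x)\le\eta_D(M;\bar y,\bar x).\tag{2.5}$$

The next lemma is a variant of [15, Theorem 4.1], with essentially the same proof.

**Lemma 2.1.** *Let $S\subset X$ be closed, $a\in S$, $x\in X$, and $\gamma\in(0,1)$. There is $u\in S$ with $\|x-u\|\le\|x-a\|$ and $\gamma\|x-u\|\le d_S^-(u;x-u)$.*

*Proof.* Choose $\beta>0$ with $(1-\beta)/(1+\beta)=\gamma$. Ekeland's principle gives $u\in S$ such that $\|x-u\|\le\|x-a\|$ and $\|x-u\|\le\|x-b\|+\beta\|b-u\|$ for all $b\in S$. For $t\in(0,1)$ and $m=u+t(x-u)$, it follows that
$$\|x-u\|\le(1-t+\beta t)\|x-u\|+(1+\beta)\|b-m\|\quad\forall b\in S.$$
Hence $d(m,S)\ge\gamma t\|x-u\|$. ∎

The following examples explain why (1.2) needs a new construction.

**Example 2.2.** Let $X=\mathbb R^2$ be Euclidean, $f(x)=x_2-|x_1|^{3/2}$, and $M=f^{-1}$. Since $f$ is $C^1$ and $\|\nabla f\|\ge1$, the multifunction $M$ has the Shapiro property and satisfies (2.3) with $\eta=1$.

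For $t>0$, the squared distance from $(0,t)$ to $(s,|s|^{3/2})$ is $t^2+s^2+|s|^3-2t|s|^{3/2}$. So the origin is not a nearest point of $M(0)$ to $(0,t)$. By symmetry, nearest points to $(x_1,t)$ have $s\ge0$ if $x_1>0$ and $s\le0$ if $x_1<0$. Therefore no selection of the metric projection is continuous at $(0,t)$.

Moreover, no restoration map at $(0,0)$ is $1$-Lipschitz near $0$. Such a map would fix the midpoint of $(s,|s|^{3/2})$ and $(-s,|s|^{3/2})$ for small $s\ne0$, and this midpoint is not in $M(0)$.

**Example 2.3.** Let $Z=\{0\}\cup\{1/n:n\ge1\}$ and $M(y)=\{x\in\mathbb R:d(x,Z)\le y\}$. Then $M$ is calm at $(0,0)$ and satisfies (2.3) with $\eta=1$ throughout $M(0)=Z$. Every continuous map from $\mathbb R$ into $Z$ is constant, so there is no continuous restoration map. Thus calmness and the strong ACQ do not suffice without the Shapiro property.

## 3. Shapiro property and almost convexity

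We use a fixed-constant form of the approximate convexity of sets studied by Ngai and Penot [12]. See [2] for related first-order notions.

**Definition 3.1.** A closed set $A\subset X$ is *$\varepsilon$-convex on $U\subset X$* if
$$d(a+t(b-a),A)\le\varepsilon t\|b-a\|\quad\forall a,b\in A\cap U,\ \forall t\in[0,1].\tag{3.1}$$
When $U=X$, we simply call $A$ *$\varepsilon$-convex*.

The first proposition passes from tangents to chords by an ordering argument of Brézis–Browder type [5].

**Proposition 3.2.** *Let $S\subset X$ be closed and $0<\varepsilon\le1/4$. Suppose that $d_S^-(u;b-u)\le\varepsilon\|b-u\|$ for all $u,b\in S\cap B(\bar x,2\delta)$. Then $S$ is $4\varepsilon$-convex on $B(\bar x,\delta)$.*

*Proof.* Let $a,b\in S\cap B(\bar x,\delta)$ with $\ell:=\|b-a\|>0$, and put $a_s:=a+s(b-a)$. By interchanging $a$ and $b$, it suffices to treat $t\le1/2$. Order the nonempty closed set
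$$\mathcal P:=\{(u,s)\in S\times[0,t]:\|u-a_s\|\le4\varepsilon s\ell\}$$
by declaring $(u,s)\preceq(u',s')$ if $\|u'-u\|\le3\ell(s'-s)$. By completeness every chain has an upper bound, so there is a maximal element $(u,s)$.

Suppose that $s<t$. Since $\|u-a_s\|\le\ell/2<\delta$, we have $u\in B(\bar x,2\delta)$. The vector
$$h:=\frac{b-u}{1-s}=b-a-\frac{u-a_s}{1-s}$$
satisfies $\|h\|\le2\ell$ and $d_S^-(u;h)\le2\varepsilon\ell$. Choose $\sigma\in(0,t-s]$ and $u'\in S$ with $\|u'-u-\sigma h\|\le4\varepsilon\sigma\ell$. Because
$$u+\sigma h-a_{s+\sigma}=\Big(1-\frac{\sigma}{1-s}\Big)(u-a_s),$$
we get $(u',s+\sigma)\in\mathcal P$. Also $\|u'-u\|\le3\ell\sigma$, which contradicts maximality. Hence $s=t$. ∎

Next we show that almost convexity survives a transversal cut by a convex set.

**Proposition 3.3.** *Let $A,C\subset X$ be nonempty and closed, with $C$ convex. Let $\rho\in(0,\infty]$, $U:=\{x:d(x,C)<\rho\}$, $\lambda\ge1$, and $0<\varepsilon\le1/(4\lambda)$. Suppose that $A$ is $\varepsilon$-convex on $U$, and that for each $u\in(A\cap U)\setminus C$ there are $b\in A\cap U$ and $t\in[0,1]$ with*
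$$u+t(b-u)\in C\quad\text{and}\quad t\|b-u\|\le\lambda\, d(u,C).\tag{3.2}$$
*Then*
$$d(x,A\cap C)\le4\lambda\big(d(x,A)+d(x,C)\big)\quad\text{whenever }d(x,A)+d(x,C)<\rho.\tag{3.3}$$
*In particular, if $\rho=\infty$, then $A\cap C$ is nonempty and $4\lambda\varepsilon$-convex.*

*Proof.* Start from $u_0\in A\cap U$, and stop if a point of $C$ is reached. Given $u_k\notin C$, let $m_k\in C$ be the point supplied by (3.2). By (3.1), $d(m_k,A)\le d(u_k,C)/4$. Choose $u_{k+1}\in A$ with $\|u_{k+1}-m_k\|\le d(u_k,C)/2$. Then
$$d(u_{k+1},C)\le\tfrac12d(u_k,C),\qquad\|u_{k+1}-u_k\|\le(\lambda+\tfrac12)d(u_k,C).$$
The sequence stays in $U$ and terminates at, or converges to, a point of $A\cap C$. Thus $d(u_0,A\cap C)\le3\lambda\, d(u_0,C)$.

Letting $\|x-u_0\|\to d(x,A)$ gives (3.3). For the last assertion, apply (3.3) to points on segments with endpoints in $A\cap C$. ∎

Condition (3.2) is easy to check for a ball $C=B[z,R]$. If $\theta>0$ and some $b\in A$ satisfies $(1+\theta)\|b-z\|\le R$, then
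$$\text{(3.2) holds with }\lambda=1+2/\theta.\tag{3.4}$$
Indeed, put $\beta=\|b-z\|$, $q=d(u,C)>0$, and $t=q/(q+R-\beta)$. Then $u+t(b-u)\in C$, and
$$t\|b-u\|\le q\,\frac{q+R+\beta}{q+R-\beta}\le(1+2/\theta)q.$$

For a nonempty compact set $A$ and $\theta\in(0,1]$, define
$$K_\theta(A):=A\cap B[0,(1+\theta)d(0,A)].$$

**Corollary 3.4.**

(i) *If $\bar x\in S$, $0<\varepsilon\le1/12$, and $S$ is $\varepsilon$-convex on $B(\bar x,2\delta)$, then $S\cap B[\bar x,\delta]$ is $12\varepsilon$-convex.*

(ii) *Let $\theta\in(0,1]$, $\lambda=1+2/\theta$, and $0<\varepsilon\le1/(4\lambda)$. If $A,A'$ are nonempty compact $\varepsilon$-convex sets, then $K_\theta(A)$ is $4\lambda\varepsilon$-convex and*
$$H(K_\theta(A),K_\theta(A'))\le12\lambda\max\{\operatorname{exc}(K_\theta(A),A'),\operatorname{exc}(K_\theta(A'),A)\}\le12\lambda H(A,A').\tag{3.5}$$

*Proof.* For (i), apply (3.3) with $C=B[\bar x,\delta]$, $\rho=\delta$, and $\lambda=3$. This is allowed by (3.4) with $b=\bar x$, and because each point $m$ on a chord of $S\cap C$ satisfies $d(m,S)\le2\varepsilon\delta<\delta$.

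The first assertion of (ii) follows from Proposition 3.3 and (3.4). Let $\gamma$ be the maximum in (3.5). Considering points of least norm in $A$ and $A'$ gives $|d(0,A)-d(0,A')|\le\gamma$. Thus each point of $K_\theta(A)$ is within $\gamma$ of $A'$ and within $2\gamma$ of the ball defining $K_\theta(A')$. Now use (3.3) and symmetry. ∎

Applying (3.1) repeatedly to a long convex combination accumulates errors. The following argument avoids this and gives a bound independent of the number of points and of the space.

**Proposition 3.5.** *Let $A$ be $\varepsilon$-convex with $\varepsilon\le1/2$, and let $F\subset A$ be bounded. Then $d(m,A)\le2\varepsilon\operatorname{diam}F$ for all $m\in\overline{\operatorname{co}}\,F$.*

*Proof.* By continuity we may assume that $F=\{a_1,\dots,a_N\}$. Put $\varphi=d(\cdot,A)$. For $u\in A$ and $t\in[0,1]$,
$$m+t(a_i-m)=[u+t(a_i-u)]+(1-t)(m-u).$$
Using (3.1) and letting $\|m-u\|\to\varphi(m)$, we obtain
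$$\varphi(m+t(a_i-m))-\varphi(m)\le t\big(\varepsilon\|a_i-m\|-(1-\varepsilon)\varphi(m)\big).\tag{3.6}$$

By Rademacher's theorem, the restriction of $\varphi$ to the affine hull of $F$ is differentiable on a dense subset of $\operatorname{co}F$. Let $m=\sum\mu_ia_i$ be a convex combination in this subset. Divide (3.6) by $t$, let $t\downarrow0$, and average with the weights $\mu_i$. The left side vanishes because $\sum\mu_i(a_i-m)=0$. Hence $(1-\varepsilon)\varphi(m)\le\varepsilon\operatorname{diam}F$, and density completes the proof. ∎

## 4. Main results

The Steiner point is a Lipschitz selector for compact convex sets, and intersecting with balls turns it into a Lipschitz parametrization [1, Chapter 9]. See [9] for parametrizations of weakly convex sets. The Steiner point of the convex hull of an $\varepsilon$-convex set need not belong to the set. We move it into the set by finitely many corrections within hyperplane sections.

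**Theorem 4.1.** *For every $n\ge0$ there are $\varepsilon_n>0$, $L_n<\infty$, and a map $s_n$, defined on the nonempty compact $\varepsilon_n$-convex subsets of Euclidean $\mathbb R^n$, such that*
$$s_n(A)\in A,\qquad\|s_n(A)\|\le2d(0,A),\qquad\|s_n(A)-s_n(A')\|\le L_nH(A,A').$$

*Proof.* The case $n=0$ is trivial. Assume the result for $n-1$, and let $A\subset\mathbb R^n$ be nonempty, compact, and $\varepsilon$-convex, with $\varepsilon$ to be fixed below.

Let $m_i^-$ and $m_i^+$ be the minimum and maximum of the $i$th coordinate on $A$. Put
$$w_i=m_i^+-m_i^-,\qquad w=\max_iw_i,\qquad\psi_i=\max\{0,2w_i/w-1\},$$
with $\psi_i=0$ if $w=0$. Then $0\le\psi_i\le1$ and $\operatorname{diam}A\le\sqrt n\,w$. As functions of $A$, the quantities $w$ and $w\psi_i=\max\{0,2w_i-w\}$ are Lipschitz with constants $2$ and $6$.

*Step 1: The starting point.* Let $\mu$ be the uniform probability measure on the unit sphere. For almost every $\xi$, the function $\langle\xi,\cdot\rangle$ has a unique maximizer $a(\xi)$ on $A$. The Steiner point of $\operatorname{co}A$ is
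$$z^0:=\int a(\xi)\,d\mu(\xi)=n\int\xi\,\max_{a\in A}\langle\xi,a\rangle\,d\mu(\xi).$$
The first formula gives $z^0\in\operatorname{co}A$, and the second shows that $z^0$ is $n$-Lipschitz in $A$.

Suppose that $\psi_i>0$, so that $w_i>w/2$. If $\|\xi-e_i\|\le1/(4\sqrt n)$, then
$$a(\xi)_i\ge m_i^+-\|\xi-e_i\|\operatorname{diam}A\ge m_i^-+w/4.$$
The symmetric estimate holds near $-e_i$. Denoting the measure of this spherical cap by $8c$, where $c=c(n)>0$, we obtain
$$m_i^-+2cw\le z_i^0\le m_i^+-2cw\quad\text{whenever }\psi_i>0.\tag{4.1}$$
Put $\lambda=\sqrt n/c$, and fix $\varepsilon>0$ so that
$$4\lambda\varepsilon\le\min\{1,\varepsilon_{n-1}\},\qquad2\varepsilon\sqrt n\,(1+8\lambda)^n\le c.\tag{4.2}$$

*Step 2: Correction within a section.* Call $(A,z)$ *$i$-admissible* if $w>0$ and $m_i^-+cw\le z_i\le m_i^+-cw$. For such a pair, (3.2) holds with $C=z+e_i^\perp$. To see this, given $u\in A\setminus C$, choose $b\in A$ with extreme $i$th coordinate on the other side of $C$. The segment from $u$ to $b$ meets $C$ at a parameter $t\le d(u,C)/(cw)$, and $\|b-u\|\le\sqrt n\,w$.

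By Proposition 3.3 and (4.2), the set $(A-z)\cap e_i^\perp$ is nonempty and $\varepsilon_{n-1}$-convex. Identifying $e_i^\perp$ with $\mathbb R^{n-1}$, define
$$v_i(A,z):=s_{n-1}\big((A-z)\cap e_i^\perp\big).$$
From (3.3) we get
$$z+v_i(A,z)\in A,\qquad\|v_i(A,z)\|\le8\lambda\, d(z,A).\tag{4.3}$$
For two $i$-admissible pairs, (3.3) bounds the Hausdorff distance between the two sections by $4\lambda H(A-z,A'-z')$. Hence
$$\|v_i(A,z)-v_i(A',z')\|\le4\lambda L_{n-1}\big(H(A,A')+\|z-z'\|\big).\tag{4.4}$$

*Step 3: Reaching the set.* For $i=1,\dots,n$, put
$$z^i:=z^{i-1}+\psi_i\,v_i(A,z^{i-1}),$$
where the last term is read as $0$ if $\psi_i=0$. Proposition 3.5 gives $d_0:=d(z^0,A)\le2\varepsilon\sqrt n\,w$. As long as the recursion is defined, (4.3) and (4.2) give
$$d(z^i,A)\le(1+8\lambda)^id_0,\qquad\|z^i-z^0\|\le\big((1+8\lambda)^i-1\big)d_0\le cw.$$
By (4.1), the pair $(A,z^{i-1})$ is therefore $i$-admissible whenever $\psi_i>0$. So all $n$ steps are defined, and each vector $v_i$ that is used has norm at most $cw\le w$.

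If $w=0$, then $z^n=z^0\in A$. Otherwise $\psi_i=1$ for some $i$, and then $z^i\in A$. All later corrections vanish by (4.3). In both cases $z^n\in A$.

*Step 4: Lipschitz dependence.* Suppose that $z^{i-1}$ is Lipschitz in $A$. Mark by primes the quantities belonging to a second set $A'$, and abbreviate $v_i(A,z^{i-1})$ to $v_i$. We may assume that $\psi_i\ge\psi_i'$ and $\psi_i>0$. Then
$$\|\psi_iv_i-\psi_i'v_i'\|\le(\psi_i-\psi_i')w+\psi_i'\|v_i-v_i'\|,$$
where the last term is absent if $\psi_i'=0$. The first term on the right satisfies
$$(\psi_i-\psi_i')w=(w\psi_i-w'\psi_i')+\psi_i'(w'-w)\le8H(A,A'),$$
and the second is controlled by (4.4). Thus $z^i$ is Lipschitz in $A$, and by induction so is $z^n$.

Finally, set $\varepsilon_n=\varepsilon/12$ and $s_n(A)=z^n(K_1(A))$. By Corollary 3.4(ii), this map has all three required properties. ∎

In Hilbert space we also need a Lipschitz approximation of the metric projection. It comes from Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant [4, Chapter 1]. Applying this theorem to a reflection is a device that goes back to Minty.

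**Lemma 4.2.** *Let $X$ be a Hilbert space and $0<\omega\le1/3$. Let $A\subset X$ be nonempty and $\varepsilon$-convex with $0<\varepsilon\le\omega^2/12$. Then there is $P:X\to X$ such that $2P-I$ is $(1+\omega)$-Lipschitz and*
$$\|P(x)-x\|\le(1+\omega)d(x,A),\qquad d(P(x),A)\le6\omega\, d(x,A)\quad\forall x\in X.\tag{4.5}$$
*In particular, $P$ is $2$-Lipschitz.*

*Proof.* Write $d(x)=d(x,A)$, and put $p(x)=x$ on $A$. For $x\notin A$, Ekeland's principle gives $p=p(x)\in A$ with $\|x-p\|\le2d(x)$ and $\|x-p\|\le\|x-u\|+\varepsilon\|u-p\|$ for all $u\in A$. Together with (3.1), this yields
$$\|x-p\|\le\|x-p-t(a-p)\|+3\varepsilon t\|a-p\|\quad\forall a\in A,\ \forall t\in[0,1].$$
Differentiating at $t=0$, we obtain
$$\langle x-p(x),a-p(x)\rangle\le6\varepsilon\, d(x)\|a-p(x)\|\quad\forall a\in A.\tag{4.6}$$
This inequality is trivial for $x\in A$.

By Zorn's lemma, take a maximal set $N\supset A$ whose distinct points satisfy $\|x-x'\|\ge\omega(d(x)+d(x'))$. For two such points, put $h=x-x'$ and $k=p(x)-p(x')$. Adding two instances of (4.6) gives
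$$\|k\|^2-\langle h,k\rangle\le\tfrac\omega2\|h\|\|k\|.$$
Consequently $\|k\|\le(1+\omega/2)\|h\|$, and
$$\|2k-h\|^2=\|h\|^2+4\big(\|k\|^2-\langle h,k\rangle\big)\le(1+\omega)^2\|h\|^2.$$

Extend $(2p-I)|_N$ to a $(1+\omega)$-Lipschitz map $Q$ on $X$, and put $P=(I+Q)/2$. The map $P-I$ is $(1+\omega/2)$-Lipschitz and vanishes on $A$, which proves the first inequality in (4.5).

The second is clear on $N$, since $P(N)\subset A$. If $x\notin N$, maximality gives $x'\in N$ with $\|x-x'\|<\omega(2d(x)+\|x-x'\|)$. Thus $\|x-x'\|\le3\omega d(x)$, and so $d(P(x))\le6\omega d(x)$. ∎

We can now construct the retractions.

**Theorem 4.3.** *Let $X$ be a Banach space and $\theta,\alpha\in(0,1)$. There is $\varepsilon>0$ such that every nonempty bounded $\varepsilon$-convex set $A\subset X$ admits a map $r:X\to A$ with*
$$\|r(x)-x\|\le(1+\theta)d(x,A)\quad\forall x\in X,\tag{4.7}$$
*and $r$ can be chosen as follows:*

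(i) *$r$ is continuous;*

(ii) *if $X$ is a Hilbert space, $r$ is $\alpha$-Hölder on bounded sets;*

(iii) *if $X$ is finite dimensional, $r$ is Lipschitz;*

(iv) *if $X$ is Euclidean $\mathbb R^n$, then $2r-I$, and hence $r$, is $(1+\theta)$-Lipschitz.*

*Proof.* Write $d(x)=d(x,A)$. Suppose that $\omega\le1/12$ and that a continuous map $P$ satisfies (4.5). Then the iterates $P^k$ converge uniformly on bounded sets to a continuous map $r:X\to A$, and
$$\|r(x)-P^k(x)\|\le\frac{1+\omega}{1-6\omega}(6\omega)^kd(x)\quad\forall k\ge0.\tag{4.8}$$
For small $\omega$, the case $k=0$ gives (4.7). We use this observation in (i) and (ii).

(i) Given Proposition 3.5, we can follow Michael's argument for paraconvex sets [11]. Let $\varepsilon=\omega$. The open sets
$$V_a=\{x:\|x-a\|<(1+\omega)d(x)\},\qquad a\in A,$$
cover $X\setminus A$. Take a locally finite partition of unity $(\chi_a)$ on $X\setminus A$ subordinate to this cover. Put $P(x)=\sum_a\chi_a(x)a$ off $A$, and $P(x)=x$ on $A$.

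The first inequality in (4.5) is immediate, and it implies continuity at the points of $A$. Proposition 3.5 gives $d(P(x))\le4\omega(1+\omega)d(x)$, which proves the second.

(ii) Take $P$ from Lemma 4.2. Let $x,x'$ lie in a fixed bounded set, with $0<q:=\|x-x'\|\le1$. Choose $k\ge0$ such that $(3\omega)^{k+1}<q\le(3\omega)^k$. By (4.8),
$$\|r(x)-r(x')\|\le2^kq+c_1(6\omega)^k\le c_22^kq\le c_2q^{1-\nu},\qquad\nu:=\frac{\log2}{\log(1/(3\omega))},$$
where $c_1,c_2$ do not depend on $x,x'$. It remains to take $\omega$ so small that $\nu\le1-\alpha$. Pairs with $q>1$ cause no difficulty, because $A$ is bounded.

(iii) Identify $X$ with $\mathbb R^n$. A change to an equivalent norm multiplies the constant in (3.1) by at most a fixed factor. So, for small $\varepsilon$, Corollary 3.4(ii) and Theorem 4.1 allow us to define
$$r(x):=x+s_n(K_\theta(A-x)),$$
with $K_\theta$ taken in the norm of $X$. This map has values in $A$, satisfies (4.7), and is Lipschitz by (3.5).

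(iv) We first smooth the map $P$ of Lemma 4.2 and then correct it with $s_n$. The point is that, near a value of the smoothed map, $A$ is almost invariant under translation by small increments of that map. The correction therefore has a small Lipschitz constant.

Let $0<\beta\le1/10$, $\omega=\beta^3$, and $\varepsilon\le\min\{\omega^2,\varepsilon_n\}/12$. Fix a smooth even probability density $\phi$ supported in the unit ball. All constants implicit in $O(\cdot)$ below depend only on $n$ and $\phi$. Define
$$R(x):=\int P(x+\beta d(x)\xi)\phi(\xi)\,d\xi,\qquad r(x):=R(x)+s_n\big(K_1(A-R(x))\big).$$
Then $r(X)\subset A$, and $r=R=P=I$ on $A$.

Fix $x\notin A$. Put $d=d(x)$, $t=\beta^2d$, $z=R(x)$, and
$$G(\zeta):=\int P(\zeta+\beta d\,\xi)\phi(\xi)\,d\xi.$$
The map $G$ is smooth and $2$-Lipschitz, and $2G-I$ is $(1+\omega)$-Lipschitz. Its derivative $G'$ has Lipschitz constant $O(1/(\beta d))$. Moreover,
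$$G(x)=z,\qquad\|R(x')-G(x')\|\le2\beta\|x'-x\|\quad\forall x'.\tag{4.9}$$

Let $F$ be the set of points of $A$ within $12\omega d$ of $P(B[x,2\beta d])$. By (4.5), $P(B[x,2\beta d])\subset F+12\omega dB_X$. Also $\operatorname{diam}F\le(8\beta+24\omega)d\le d$. Proposition 3.5 now gives
$$d(G(\zeta))\le12\omega d+2\varepsilon d\le13\beta t\quad\forall\zeta\in B[x,\beta d].\tag{4.10}$$
In particular $\|r(x)-R(x)\|\le2d(z)\le26\beta t$. Since $\|R(x)-P(x)\|\le2\beta d$, we get
$$\|r(x)-P(x)\|=O(\beta)\,d(x).\tag{4.11}$$
This estimate holds on $A$ as well.

Now let $x'=x+qe$, where $\|e\|=1$ and $0<q\le\beta t$. Put $z'=R(x')$ and $v=G'(x)e$, so that $\|v\|\le2$. Taylor's formula and (4.9) give
$$G(x\pm te)=z\pm tv+O(\beta t),\qquad z'-z=qv+O(\beta q).\tag{4.12}$$
By (4.10), there are $b_\pm\in A$ with $b_\pm=z\pm tv+O(\beta t)$.

Let $a$ be any point of $A$ in $B[z,2d(z)]\cup B[z',2d(z')]$. Since $d(z)$ and $\|z'-z\|$ are $O(\beta t)$, we have $a=z+O(\beta t)$. Hence, by (4.12),
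$$\frac qt(b_\pm-a)=\pm qv+O(\beta q)=\pm(z'-z)+O(\beta q).$$
Applying (3.1) to $a$ and $b_\pm$ with parameter $q/t$, we conclude that
$$d\big(a\pm(z'-z),A\big)=O(\beta q).$$
This bounds both excesses in (3.5) for the sets $A-z$ and $A-z'$. Therefore
$$\|s_n(K_1(A-z'))-s_n(K_1(A-z))\|=O(\beta q).$$
Combining this with (4.9) and the Lipschitz bound for $2G-I$ yields
$$\|(2r-I)(x')-(2r-I)(x)\|\le(1+O(\beta))\|x'-x\|\tag{4.13}$$
for all $x'$ near $x$.

If instead $x\in A$, then (4.13) holds for every $x'$. This follows from (4.11) at $x'$, the inequality $d(x')\le\|x'-x\|$, and the Lipschitz bound for $2P-I$.

Thus (4.13) holds locally at every point, with a uniform constant. Following line segments, we obtain it for all $x,x'$. For small $\beta$ this proves (iv), and (4.7) follows from (4.5) and (4.11). ∎

The following theorem is our main result. It contains the inequality of Theorem 1.1.

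**Theorem 4.4.** *Let $M:Y\rightrightarrows X$ be a closed multifunction between Banach spaces with the Shapiro property at $(\bar y,\bar x)\in\operatorname{gph}M$. Then*
$$\tau(M;\bar y,\bar x)=\frac1{\eta_D(M;\bar y,\bar x)}\le\frac1{\eta(M;\bar y,\bar x)}.\tag{4.14}$$
*Moreover, for every real $\tau>1/\eta_D(M;\bar y,\bar x)$ and all $\theta,\alpha\in(0,1)$, there is a restoration map $r$ with constant $\tau$ for $M$ at $(\bar y,\bar x)$, which can be chosen as follows:*

(i) *$r$ is continuous;*

(ii) *if $X$ is a Hilbert space, $r$ is $\alpha$-Hölder on bounded sets;*

(iii) *if $X$ is finite dimensional, $r$ is Lipschitz;*

(iv) *if $X$ is Euclidean $\mathbb R^n$, then $2r-I$ and $r$ are $(1+\theta)$-Lipschitz.*

*Proof.* Put $S=M(\bar y)$. Suppose first that (1.1) holds with some constant $\tau_0$. Let $u\in S$ be near $\bar x$ and $h\in DM(\bar y,u)(v)$. Choose $t_k\downarrow0$ and $(v_k,h_k)\to(v,h)$ with $u+t_kh_k\in M(\bar y+t_kv_k)$. For large $k$,
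$$d(u+t_kh,S)\le t_k\|h-h_k\|+\tau_0t_k\|v_k\|.$$
Hence (2.4) holds with $\eta=1/\tau_0$. This proves that $\tau(M;\bar y,\bar x)\ge1/\eta_D(M;\bar y,\bar x)$.

Now let $\tau>\kappa>1/\eta_D(M;\bar y,\bar x)$. Decreasing $\theta$, we may assume that $(1+\theta)\kappa<\tau$. For $u\in S$ near $\bar x$, the function
$$(v,h)\mapsto d_S^-(u;h)-\kappa\|v\|$$
is $\max\{1,\kappa\}$-Lipschitz and is nonpositive on $T(\operatorname{gph}M,(\bar y,u))$. By the Shapiro property, for each $\varepsilon\in(0,1/48]$ there is therefore $\delta>0$ such that
$$d_S^-(u;x-u)\le(\kappa+\varepsilon)\|y-\bar y\|+\varepsilon\|x-u\|\tag{4.15}$$
for all $y\in B(\bar y,\delta)$, $x\in M(y)\cap B(\bar x,4\delta)$, and $u\in S\cap B(\bar x,4\delta)$.

Let $y\in B(\bar y,\delta)$ and $x\in M(y)\cap B(\bar x,\delta)$. Take $u$ from Lemma 2.1 with $a=\bar x$ and $\gamma=1-\varepsilon$. Then $u\in B(\bar x,2\delta)$, and (4.15) gives
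$$d(x,S)\le\|x-u\|\le\frac{\kappa+\varepsilon}{1-2\varepsilon}\|y-\bar y\|.\tag{4.16}$$

Next, put $y=\bar y$ in (4.15). By Proposition 3.2, $S$ is $4\varepsilon$-convex on $B(\bar x,2\delta)$. By Corollary 3.4(i), the set $A:=S\cap B[\bar x,\delta]$ is $48\varepsilon$-convex.

Choose $\varepsilon$ so small that Theorem 4.3 applies to $48\varepsilon$-convex sets and that $(1+\theta)(\kappa+\varepsilon)/(1-2\varepsilon)\le\tau$. Let $r:X\to A$ be the resulting map. Since $d(\cdot,A)=d(\cdot,S)$ on $B(\bar x,\delta/2)$, estimates (4.7) and (4.16) give (1.2) with radius $\delta/2$.

This proves (i)–(iv), and also that $\tau(M;\bar y,\bar x)\le1/\eta_D(M;\bar y,\bar x)$. The inequality in (4.14) follows from (2.5). ∎

Since (1.2) implies (1.1), Theorems 4.4 and 1.1 give the following characterization.

**Corollary 4.5.** *Let $M$ be closed and have the Shapiro property at $(\bar y,\bar x)$. The following are equivalent:*

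(a) *$M$ is calm at $(\bar y,\bar x)$;*

(b) *the Dini ACQ holds with a common modulus at all points of $M(\bar y)$ near $\bar x$;*

(c) *$M$ has a continuous restoration map at $(\bar y,\bar x)$.*

*If $X$ is finite dimensional, one may replace "Dini" by "strong" in (b), and "continuous" by "Lipschitz" in (c).*

We end this section with two examples. The first shows that Theorem 4.4 applies in situations where Theorem 1.1 gives no information.

**Example 4.6.** Fix a smooth compactly supported function $\psi$ of norm one in $L^2(\mathbb R)$. The curve given by $\gamma(0)=0$ and $\gamma(s)=s\,\psi(\cdot-\log s)$ for $s>0$ is Lipschitz, say with constant $L$. With $Z$ as in Example 2.3, put
$$g(t)=\tfrac1n\gamma(d(t,Z))\quad\text{for }t\in[\tfrac1{n+1},\tfrac1n],$$
and $g=0$ outside $(0,1]$. On $X=\mathbb R\times L^2(\mathbb R)$, let $f(t,w)=\|w-g(t)\|$ and $M(y)=\{x:f(x)\le y\}$. Clearly $\tau(M;0,0)\le1$.

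The function $g$ is $L/n$-Lipschitz on $(-\infty,1/n]$. So, for $x,x'\in B(0,1/n)$ and $s\in[0,1]$,
$$f(x+s(x'-x))\le(1-s)f(x)+sf(x')+\tfrac{2L}{n}s\|x'-x\|.$$
If also $x\in M(y)$ and $x'\in M(y')$, it follows that $(y'-y+\frac{2L}{n}\|x'-x\|,\,x'-x)$ is tangent to $\operatorname{gph}M$ at $(y,x)$. Thus $M$ has the Shapiro property at $(0,0)$, and Theorem 4.4 provides restoration maps with every constant $\tau>1$.

On the other hand, let $u_n=(1/n,0)$ with $n\ge2$. The unit vectors $\gamma(s)/s$ have no norm cluster point as $s\downarrow0$, so $T(M(0),u_n)=\{0\}$. But $(-1,0)\in DM(0,u_n)(1/n)$. Hence (2.3) at $u_n$ forces $\eta\le1/n$, and $\eta(M;0,0)=0$.

The second example shows that part (iii) does not extend to general Banach spaces, even for convex multifunctions.

**Example 4.7.** Let $X$ be reflexive and not isomorphic to a Hilbert space. By the Lindenstrauss–Tzafriri theorem [10], $X$ has an uncomplemented closed subspace $S$. The convex multifunction $M(y)=\{x:d(x,S)\le y\}$ satisfies (2.3) with $\eta=1$ throughout $M(0)=S$.

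Suppose that a restoration map $r$ at $(0,0)$ were Lipschitz near $0$. The weak limits of $k\,r(x/k)$ along a free ultrafilter on $\mathbb N$ would then define a Lipschitz retraction of $X$ onto $S$. By a theorem of Lindenstrauss, a reflexive subspace that is a Lipschitz retract is complemented [4, Chapter 7]. This is a contradiction.

## 5. Application to linear regularity for a collection of closed sets

Let $\{A_i\}_{i\in I}$ be a finite or infinite collection of closed subsets of a Banach space $X$, and let $a\in A:=\bigcap_{i\in I}A_i$. We say that the collection has the *uniform Shapiro property* at $a$ if each $A_i$ satisfies (2.2) with $\delta$ independent of $i$. This covers finite collections of sets with the Shapiro property at $a$, and arbitrary collections of convex sets.

**Theorem 5.1.** *Suppose that $\{A_i\}_{i\in I}$ has the uniform Shapiro property at $a$ and that, for some $\eta>0$,*
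$$\bigcap_{i\in I}\big(T(A_i,u)+\eta B_X\big)\subset T(A,u)+B_X\quad\text{for all }u\in A\text{ near }a.\tag{5.1}$$
*Then for each $\tau>1/\eta$ there is a continuous map $r:X\to A$ such that*
$$\|r(x)-x\|\le\tau\sup_{i\in I}d(x,A_i)\quad\text{for all }x\text{ near }a.$$
*In the respective spaces, $r$ can be chosen with the regularity stated in Theorem 4.4(ii)–(iv).*

*Proof.* By homogeneity, (5.1) gives
$$\eta\, d(h,T(A,u))\le\sup_{i\in I}d(h,T(A_i,u))\quad\forall h\in X.$$
Let $\varepsilon>0$. Apply (2.2) to $u$ and to points of $A_i$ that are almost nearest to $x$. For $x$ and $u\in A$ in a neighborhood of $a$ independent of $i$, this gives
$$d(x-u,T(A_i,u))\le d(x,A_i)+2\varepsilon\|x-u\|.$$
Fix $\tau'\in(1/\eta,\tau)$. For small $\varepsilon$, these two inequalities, (2.1), and Lemma 2.1 yield
$$d(x,A)\le\tau'\sup_{i\in I}d(x,A_i)\quad\text{for all }x\text{ near }a.\tag{5.2}$$

For every $\varepsilon\in(0,1/4]$, Proposition 3.2 shows that all the sets $A_i$ are $4\varepsilon$-convex on a common ball about $a$. By (5.2), $A$ is then $4\tau'\varepsilon$-convex on a ball about $a$. By Corollary 3.4(i), Theorem 4.3 applies to $A\cap B[a,\delta]$ for small $\delta$, with $\theta$ chosen so that $(1+\theta)\tau'\le\tau$. The conclusion follows from (4.7) and (5.2). ∎

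The proof also works if the Clarke tangent cones of the sets $A_i$ replace their Bouligand cones in both hypotheses, because the Clarke cones are smaller. Hence the distance estimate in [15, Theorem 6.2] is also realized by such maps.
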